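\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{rmk}{Remark}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\Cp}{\mathbb C_+}
\newcommand{\T}{\mathcal T}

\begin{document}
\title{The Least Gain of Fading Memory Operators for Output Feedback Control of Reaction Diffusion PDEs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A recurrent network that stabilizes a reaction diffusion PDE from a boundary measurement runs for all time, so its Lipschitz constant should not depend on the horizon. We determine how large this constant must be as the bound $\Lambda$ on the reaction coefficient grows. The input and the measurement are at opposite ends of an interval. The controllers are causal and may be nonlinear, but have a time-invariant linearization at zero. In continuous time, the logarithm of the least constant for the worst coefficient is $2\Lambda/(\pi(\log\Lambda+\log\log\Lambda+O(1)))$. Exponentially stabilizing linear controllers with exponentially fading memory attain this value. With a zero-order hold of period $\Delta$, where $\Lambda^{-2}\log^2\Lambda\ll\Delta\ll\Lambda^{-1}$, the least constant for the coefficient $\lambda\equiv\Lambda$ is $\exp\exp((\kappa+o(1))\Lambda\sqrt\Delta)$, with an explicit $\kappa\approx0.33$. Both results extend to sufficiently unstable spatially varying coefficients. For large constant coefficients, we deduce that the backstepping output feedback operator is itself almost as unstable as the plant.
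\end{abstract}

\begin{IEEEkeywords}
Reaction diffusion PDE, Output feedback, Fading memory, Strong stabilization, Sampled-data control, Neural operator.
\end{IEEEkeywords}

\section{Introduction}

Observer-based backstepping stabilizes a reaction diffusion PDE from one boundary measurement \cite{SK04,SK05}. Neural operators can replace the computation of its kernels \cite{BSK,KBS}. Zhang, Qi and Jiang \cite{ZQJ} go further and train a DeepONet-LSTM to imitate the whole causal operator from the measurement history to the input. Their approximation argument rests on a Lipschitz bound on $[0,T]$ whose constant depends on $T$, whereas their stability estimate needs a small approximation error for all $t\ge0$. This leads to the question studied here: can a stabilizing output feedback operator be Lipschitz uniformly in $T$, and with what constant?

The standard theorems on approximation over an infinite horizon assume that the target has fading memory \cite{BC,GO}, and recurrent models are often constrained to be contractive \cite{MH}. Finite-dimensional compensators for parabolic PDEs are available \cite{KF,LP,NP}, as are stability certificates for learned static state feedback \cite{BFPA}. These results concern the closed loop and do not require a dynamic controller to be stable on its own.

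For linear controllers, that requirement is known as strong stabilization. It is decided for rational plants by the parity interlacing property \cite{YBL}, and the order needed can be arbitrarily large \cite{SS}. In infinite dimensions, existence results with complex coefficients follow from Treil's theorem \cite{Treil,Quadrat}. Design methods use interpolation of a logarithm \cite{GP,WYO} or restrictions on the unstable zeros \cite{GunOz}. We know of no earlier determination of the least gain of a stable controller for a reaction diffusion plant.

The main results, all asymptotic for a large bound $\Lambda\ge\|\lambda\|_\infty$, are as follows. Here $\mu_1>\mu_2>\cdots$ are the eigenvalues of the plant. The \emph{gain} of a controller is its horizon-independent Lipschitz constant at zero, and controllers are assumed to have a time-invariant linearization there.
\begin{itemize}
\item If $\mu_1\ge\Lambda^{2/3}$, the least gain $\Gamma$ of a stabilizing controller satisfies
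\[
\log\Gamma\sim\frac1{\pi t_*},\qquad\text{where}\quad \sum_{\mu_k>0}e^{\mu_kt_*}=\mu_1 .
\]
In the worst case this is $(2/\pi)\Lambda/\log\Lambda$ (Theorem~\ref{thm:ct}).
\item For a sampled controller such as an LSTM, the least gain $\Gamma_\Delta$ is doubly exponential. We prove $\log\log\Gamma_\Delta\sim\kappa\mu_1\sqrt\Delta$ when $\Lambda\Delta\to0$ and $\mu_1\sqrt\Delta/\log\Lambda\to\infty$ (Theorem~\ref{thm:sd}).
\item For $\lambda\equiv\Lambda$, the backstepping loop amplifies measurement noise by only $e^{O(\sqrt\Lambda)}$. Every stabilizing linear controller that does so has a pole with real part at least $\Lambda-O(\sqrt\Lambda\log\Lambda)$ (Theorem~\ref{thm:bs}). In particular, the Lipschitz constant in \cite{ZQJ} cannot be made independent of $T$.
\end{itemize}

The mechanism is an effective delay. The plant attenuates the frequency $\omega$ by about $e^{-\sqrt{\omega/2}}$, so a controller of gain $e^L$ has little influence above $\omega=2L^2$. On the unstable modes, this acts like a delay $1/(\pi L)$. Under sampling, the sampling zeros \cite{AHS} act like a delay $\kappa\sqrt\Delta$ that no increase in gain can shorten. As in \cite{GP,Treil}, we work with the logarithm of the return difference. The lower bounds come from a weighted form of Bode's integral \cite{FL}, and the upper bounds from a Cauchy integral with the same weight.

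Section~\ref{sec:plant} describes the plant and Section~\ref{sec:op} the controllers. Section~\ref{sec:log} contains the two lemmas behind all the bounds. Sections~\ref{sec:ct} and \ref{sec:sd} treat continuous and sampled feedback, Section~\ref{sec:bs} treats backstepping, and Section~\ref{sec:conc} concludes.

\subsection*{Notation}
We write $\Cp=\{\re s>0\}$, $\|p\|_T=\sup_{[0,T]}|p|$, and $\widehat p$ for the Laplace transform. An analytic function is called real if it is real on the real axis. The letter $A$ denotes absolute constants that may change between lines, and $K$ denotes constants that may depend on the plant and controller. Throughout, $\Lambda\ge\Lambda_0$ for a sufficiently large absolute constant $\Lambda_0$.

\section{Transfer Functions of a Linear Reaction Diffusion PDE}
\label{sec:plant}

For a real $\lambda\in C([0,1])$ with $\|\lambda\|_\infty\le\Lambda$, consider
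\begin{equation}
u_t=u_{xx}+\lambda(x)u,\qquad u(0,t)=0,\quad u(1,t)=U(t),\qquad p(t)=u_x(0,t).
\label{eq:plant}
\end{equation}
Let $\mu_k$ and $e_k$ be the Dirichlet eigenvalues and normalized eigenfunctions of $\partial_x^2+\lambda$. The min-max principle gives
\begin{equation}
|\mu_k+\pi^2k^2|\le\Lambda,
\label{eq:eig}
\end{equation}
so at most $\sqrt\Lambda/\pi$ eigenvalues are positive. Let $y(\cdot,s)$ solve $y''=(s-\lambda)y$ with $y(0)=0$ and $y'(0)=1$. The transfer function from $U$ to $p$ is $G=1/\varphi$, where \cite[Ch.~2]{PT}
\[
\varphi(s)=y(1,s)=\prod_{k\ge1}\frac{s-\mu_k}{\pi^2k^2}.
\]
We also use
\[
\varphi_0(s)=\frac{\sinh\sqrt s}{\sqrt s},\qquad \varphi^\sharp(s)=\prod_{k\ge1}\frac{s+|\mu_k|}{\pi^2k^2}.
\]

\begin{lemma}[Estimates of the plant]
\label{lem:plant}
For $\re s\ge0$ and real $\omega\ne0$,
\begin{align}
|\varphi(s)|\le|\varphi^\sharp(s)|&\le e^{\sqrt\Lambda}|\varphi_0(s)|\le e^{\sqrt\Lambda+\re\sqrt s}\min(1,|s|^{-1/2}),\label{eq:up}\\
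\log G(s)&=-\sqrt s+\tfrac12\log s+O\big(1+\Lambda|s|^{-1/2}\big)\qquad(|s|\ge2\Lambda),\label{eq:far}\\
\log|G(i\omega)|&\le-\sqrt{|\omega|/2}+\tfrac12\log(1+|\omega|)+A\,\delta(\omega),\label{eq:axis}
\end{align}
where $\delta(\omega)=\sqrt\Lambda\,(1+\log(1+\Lambda/|\omega|))$ and \eqref{eq:far} refers to a continuous branch. Moreover, $|G(i\omega)|$ decreases with $|\omega|$. If no $\mu_k$ vanishes, $\log|\varphi^\sharp|$ is the Poisson integral of $-\log|G(i\omega)|$.
\end{lemma}

\begin{proof}
By \eqref{eq:eig}, the $k$th factor of $\varphi/\varphi_0$ or $\varphi^\sharp/\varphi_0$ differs from $1$ by at most $\Lambda/\max(|s|,\pi^2k^2)$. Since $\prod_k(1+\Lambda/(\pi^2k^2))\le e^{\sqrt\Lambda}$, this gives \eqref{eq:up}. For $|s|\ge2\Lambda$ these differences are at most $1/2$ and sum to $O(\Lambda|s|^{-1/2})$. This gives \eqref{eq:far}, and also \eqref{eq:axis} for $|\omega|\ge2\Lambda$.

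For $|\omega|<2\Lambda$, the factors of $|\varphi(i\omega)|$ with $\pi^2k^2\ge2\Lambda$ are at least $1-\Lambda/(\pi^2k^2)$, and their product is at least $e^{-A\sqrt\Lambda}$. There are at most $\sqrt\Lambda$ other factors, each at least $|\omega|/(2\Lambda)$. This completes \eqref{eq:axis}. The last two claims hold for each factor, and the Poisson formula passes to the product by monotone convergence, because $|1-i\omega/\mu_k|\ge1$.
\end{proof}

Replacing $\lambda$ by $\lambda-\eta$ replaces $G$ by $G_\eta=G(\cdot+\eta)$. For $|\eta|\le1$, Lemma~\ref{lem:plant} applies to $G_\eta$ with $\Lambda+1$ in place of $\Lambda$.

By \eqref{eq:far}, the impulse response $g$ of $G$, extended by zero to $t<0$, is smooth. Suppose that $U$ is constant on each interval $[j\Delta,(j+1)\Delta)$ and that $p$ is read at the times $j\Delta$. Poisson summation of the step response gives the sampled transfer function
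\begin{equation}
H(s)=\sum_{j\ge1}e^{-js\Delta}\int_{(j-1)\Delta}^{j\Delta}g(t)\,dt
=\sum_{j\in\mathbb Z}\frac{1-e^{-s\Delta}}{s_j\Delta}\,G(s_j),\qquad s_j=s+\frac{2\pi ij}\Delta .
\label{eq:alias}
\end{equation}
The second series continues $H$ to a meromorphic function of $q=e^{-s\Delta}$. It vanishes at $q=0$, and its poles are simple and lie at $q=e^{-\mu_k\Delta}$.

\section{Output Feedback Operators}
\label{sec:op}

A \emph{controller} is a causal map $\T$ from real continuous signals to real locally bounded signals on $[0,\infty)$, with $\T0=0$, that has a time-invariant linearization at zero. By this we mean that there is a locally finite measure $c$ on $[0,\infty)$ such that, for every $p$,
\[
\varepsilon^{-1}\T(\varepsilon p)\to c*p\quad\text{uniformly on bounded intervals as }\varepsilon\downarrow0 .
\]
Let $\Lip_T(\T)$ be the limit, as $r\downarrow0$, of the Lipschitz constant of $\T$ on the ball $\|p\|_T\le r$, in the norm $\|\cdot\|_T$. The \emph{gain} of $\T$ is $\sup_T\Lip_T(\T)$.

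Close the loop by $U=\T p+d$. The controller is \emph{stabilizing} if there is a $\gamma$ such that, for $u(\cdot,0)=0$ and every continuous $d$ with $\|d\|_\infty$ small enough, the loop has a solution with $\|p\|_\infty\le\gamma\|d\|_\infty$. The lower bounds use only this weak property. The controllers we construct have the stronger property \eqref{eq:iss} below.

Sampled controllers are defined in the same way, with sequences in place of signals. We write $\Gamma(\lambda)$ and $\Gamma_\Delta(\lambda)$ for the infima of the gains of stabilizing continuous-time and sampled controllers.

\begin{rmk}
A recurrent network with $C^1$ dynamics and readout is a controller in this sense if it starts at a zero-input equilibrium with zero output. This includes LSTMs of any size, whose weights and conditioning inputs may depend on $\lambda$ arbitrarily. The gain is finite if that equilibrium is exponentially stable. Explicitly time-varying laws, and laws that are not differentiable at zero, are not covered.
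\end{rmk}

Let $P$ denote $G$ or $H$, as appropriate, and put
\[
C=\widehat c,\qquad R=1-PC,\qquad Q=C/R .
\]
In the sampled case, $C(s)=\sum_{j\ge0}c_je^{-js\Delta}$. The function $R$ is the return difference, and $Q$ is the closed-loop transfer function from measurement noise to the input.

\subsection{Reduction to the return difference}

\begin{prop}[Linearization]
\label{prop:lin}
If a stabilizing controller has gain $M<\infty$, then $C$ is analytic with $|C|\le M$ in $\Cp$. Moreover, $R$ has no zeros in $\Cp$ and has a simple pole at every pole of $P$ in $\Cp$.
\end{prop}

\begin{proof}
We have $\|c*p\|_T\le M\|p\|_T$ for all $T$ and $p$, so $c$ has total variation at most $M$. Fix a bounded $d$. Let $p_\varepsilon$ be the response to $\varepsilon d$, and let $p$ solve the Volterra equation $p=g*(c*p+d)$. On a fixed interval $[0,T]$, the difference $z=p_\varepsilon/\varepsilon-p$ satisfies
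\[
z=g*\varepsilon^{-1}\big(\T p_\varepsilon-\T(\varepsilon p)\big)+o(1).
\]
Both arguments of $\T$ are $O(\varepsilon)$. By causality, $\|z\|_t\le(M+1)\|g\|_T\int_0^t\|z\|_r\,dr+o(1)$, and Gronwall's inequality gives $z\to0$. Thus $\|p\|_\infty\le\gamma\|d\|_\infty$. In the sampled case the same conclusion follows by induction on the time index.

Consequently $P/R$ is bounded and analytic in $\Cp$. A zero of $R$ would be a pole of $P/R$, and so would a pole of $P$ at which $R$ is finite.
\end{proof}

\subsection{Stability of the closed loop}

The converse is a standard argument in a weighted convolution algebra; compare \cite{CZ}.

\begin{prop}[Exponential stability]
\label{prop:stab}
Let $\T p=c*p$, where $|c(t)|\le Ke^{-\beta t}$ for some $\beta>0$. Suppose that $R$ has no zeros in $\re s>-\beta$ and has a pole at every pole of $P$ there. Then $\T$ is stabilizing, and there is an $\alpha>0$ such that
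\begin{equation}
\|u(\cdot,t)\|_{L^2}\le K\big(e^{-\alpha t}\|u(\cdot,0)\|_{L^2}+\|d\|_\infty\big),\qquad t\ge0 .
\label{eq:iss}
\end{equation}
The same holds in the sampled case if $|c_j|\le Ke^{-\beta j\Delta}$ and the sample at $t=0$ is set to zero.
\end{prop}

\begin{proof}
Choose $0<\alpha<\min(\beta,1)$ so that $-\alpha$ is not an eigenvalue. Let $\mathcal A$ be the algebra of transforms of $L^1(e^{\alpha t}dt)$, with a unit adjoined, and put $D(s)=\prod_{\mu_k>-\alpha}(s-\mu_k)/(s+1)$.

The modes obey $\dot u_k=\mu_ku_k+b_kU$, where $b_k=-e_k'(1)=O(k)$, and $0\ne e_k'(0)=O(k)$. The free output $p_0=\sum_ke_k'(0)u_k(0)e^{\mu_kt}$ is $O(t^{-3/4})\|u(\cdot,0)\|_{L^2}$ near $t=0$. Hence $DG$ and $D\widehat p_0$ belong to $\mathcal A$, the latter with norm at most $K\|u(\cdot,0)\|_{L^2}$. The function $DR\in\mathcal A$ has no zeros in $\re s\ge-\alpha$ and tends to $1$ at infinity, so it is invertible by Wiener's lemma. We have
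\[
\widehat p=(D\widehat p_0+DG\widehat d\,)/(DR),
\]
and by linearity we may treat the two terms separately.

If $u(\cdot,0)=0$, then $p$ and $U$ are bounded by $K\|d\|_\infty$. So are the modes with $\mu_k>-\alpha$, because $1/((s-\mu_k)R)\in\mathcal A$.

If $d=0$, then $p\in L^1(e^{\alpha t}dt)$ and $|U(t)|\le Ke^{-\alpha t}\|u(\cdot,0)\|_{L^2}$. For $\mu_k>-\alpha$, the coefficient $e_k'(0)(u_k(0)+b_k\widehat U(\mu_k))$ of $e^{\mu_kt}$ in $p$ must vanish. Therefore $u_k(t)=-b_k\int_t^\infty e^{\mu_k(t-r)}U(r)\,dr$, which decays like $e^{-\alpha t}$.

In both cases, the forced part of a mode with $\mu_k<-\alpha$ is at most $1/k$ times a bound of the form \eqref{eq:iss}. Summing the squares proves \eqref{eq:iss}. In the sampled case, use the weighted $\ell^1$ algebra and $D=\prod_{\mu_k>-\alpha}(1-e^{(\mu_k-s)\Delta})$.
\end{proof}

\section{The Logarithm of the Return Difference}
\label{sec:log}

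In this section, fix points $\nu_1>\dots>\nu_N>0$ and write
\[
n(x)=\#\{k:\nu_k>x\},\qquad B(s)=\prod_k\frac{s-\nu_k}{s+\nu_k}.
\]
Off the segment $[0,\nu_1]$, we have
\begin{equation}
\int_0^{\nu_1}\frac{n(x)}{s-x}\,dx=\sum_k\log\frac s{s-\nu_k}.
\label{eq:cauchy}
\end{equation}
A \emph{weight} is a real analytic function $h$ on $\Cp$ with $|h|\le1$ and $\inf_{(0,\nu_1]}h>0$. Both lemmas are expressed through the number
\[
I(h)=\int_0^{\nu_1}\frac{n(x)}{h(x)}\,dx .
\]

\begin{lemma}[Obstruction]
\label{lem:obs}
Let $R$ be real, meromorphic and zero-free near $\overline{\Cp}$, positive on $(\nu_1,\infty)$, with simple poles at the $\nu_k$ and no others. Let $\Phi$ be the logarithm of $R$ on $\overline{\Cp}\setminus[0,\nu_1]$ that is real on $(\nu_1,\infty)$.

Let $h$ be a weight that is continuous on $\overline{\Cp}$, nonzero on $i\mathbb R$, and positive and nonincreasing on $[0,2\nu_1]$. Assume that $\Phi/h$ is analytic in $\Cp\setminus[0,\nu_1]$ and is $O(|s|^{1/2})$ at infinity.

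Let $\sigma\in\{1,-1\}$ and let $\ell\ge0$ be measurable. Suppose that at each $s=i\omega\ne0$,
\begin{equation}
\text{either}\quad |h|=1\ \text{ and }\ \sigma\re\Phi\le\ell(\omega),\qquad\text{or}\quad|\Phi|\le\ell(\omega)|h| .
\label{eq:alt}
\end{equation}
Then
\begin{equation}
I(h)\le8N\nu_1+100\,\nu_1^2\int_{\mathbb R}\frac{\ell(\omega)}{\omega^2+4\nu_1^2}\,d\omega .
\label{eq:obs}
\end{equation}
\end{lemma}

\begin{proof}
Put $a=2\nu_1$ and
\[
E(s)=\frac{1-h(a)h(s)}{s+a}-\sigma\,\frac{h(a)-h(s)}{s-a},\qquad \psi=-\sigma\frac{E^2}h .
\]
The two fractions are the de~Branges--Rovnyak kernel of $h$ and its conjugate kernel; see \cite{Sarason}. The function $E$ is real, analytic in $\Cp$ and $O(1/|s|)$, and $|E(i\omega)|^2\le16/(\omega^2+a^2)$. At points of $i\mathbb R$ where $|h|=1$, substituting $\bar s=-s$ and $\bar h=1/h$ gives $\bar E=-\sigma E/h$. Thus $\psi=|E|^2$ at those points.

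The product $\Phi\psi$ is analytic off the segment and is $O(|s|^{-3/2})$. The function $\Phi$ differs from \eqref{eq:cauchy} by a function analytic in $\Cp$, with at most a logarithmic singularity at $0$. Contracting the contour onto the segment therefore gives
\[
\frac1{2\pi}\int_{\mathbb R}\sigma\,\Phi(i\omega)\psi(i\omega)\,d\omega
=-\sigma\int_0^{\nu_1}n\psi\,dx=\int_0^{\nu_1}\frac{nE^2}h\,dx .
\]
In either case of \eqref{eq:alt}, we have $\re(\sigma\Phi\psi)\le\ell|E|^2$.

If $x\in(0,\nu_1)$ and $h(x)\le1/8$, then $0<h(a)\le1/8$, and
\[
E(x)\ge\frac7{24\nu_1}-\frac1{8\nu_1}=\frac1{6\nu_1}.
\]
The other values of $x$ contribute at most $8N\nu_1$ to $I(h)$. Since $36\cdot16/(2\pi)<100$, this proves \eqref{eq:obs}.
\end{proof}

\begin{lemma}[Construction]
\label{lem:con}
For a weight $h$, put
\[
F(s)=2\int_0^{\nu_1}\frac{n(x)}{h(x)|s+x|}\,dx .
\]
There is a real, meromorphic, zero-free function $R$ on $\Cp$, with simple poles at the $\nu_k$ and no others, such that $Y=(1-R)B/h$ is analytic in $\Cp$ and
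\begin{equation}
\frac1{|R(s)|}\le e^{2F(s)},\qquad |Y(s)|\le\frac{I(h)\,e^{F(s)}}{\operatorname{dist}(s,[0,\nu_1])},\qquad
\sup_{\re s\ge1/2}|Y|\le8I(h)\,e^{F(1/4)}.
\label{eq:con}
\end{equation}
\end{lemma}

\begin{proof}
Off the segment, define
\[
J(s)=\int_0^{\nu_1}\frac{n(x)}{h(x)(s-x)}\,dx,\qquad R=e^{hJ}.
\]
By \eqref{eq:cauchy},
\[
R(s)=e^{f(s)}\prod_k\frac s{s-\nu_k},\qquad f(s)=\int_0^{\nu_1}\frac{n(x)}{h(x)}\,\frac{h(s)-h(x)}{s-x}\,dx .
\]
The function $f$ is analytic in all of $\Cp$, which proves the claims about zeros and poles. The Schwarz--Pick lemma gives $|h(s)-h(x)|\le2|s-x|/|s+x|$, so $|f|\le F$ and $|BR|\le e^F$. Also $\sum_k\log(1+\nu_k/|s|)=\int n(x)/(|s|+x)\,dx\le F(s)$, which gives the first bound.

The function $Y$ is analytic off the segment because $(1-e^{hJ})/h$ is. It is analytic on the segment because $h\ne0$ there and $B$ cancels the poles of $R$. The inequality $|e^z-1|\le|z|\max(1,|e^z|)$ gives $|Y|\le|J|e^F$, and the second bound follows.

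In particular, $|Y(z)|\le Y_0/|\im z|$ for $\re z\ge1/4$, where $Y_0=I(h)e^{F(1/4)}$. This proves the third bound when $|\im s|\ge1/4$. Otherwise put $x_0=\re s$. On the circle $|z-x_0|=1/4$, we have $|(z-x_0)^2-1/16|=|\im z|/2$. The maximum principle for $((z-x_0)^2-1/16)Y(z)$ gives $|Y(s)|/16\le Y_0/2$.
\end{proof}

\section{The Least Gain in Continuous Time}
\label{sec:ct}

Define the heat trace of the unstable modes by
\[
Z(t)=\sum_{\mu_k>0}e^{\mu_kt}.
\]
Throughout this section,
\begin{equation}
\Lambda^{5/8}\le L\le\Lambda,\qquad W=2L^2,\qquad \tau=\frac1{\pi L}.
\label{eq:L}
\end{equation}
We use the outer function with boundary modulus $\min(1,e^{L-\sqrt{|\omega|/2}})$,
\[
h(s)=\exp\left(-\frac{2s}\pi\int_W^\infty\frac{\sqrt{\omega/2}-L}{\omega^2+s^2}\,d\omega\right).
\]
It is continuous and zero-free on $\overline{\Cp}$, since the logarithm of its boundary modulus is locally Lipschitz. It decreases on $[0,W]$. The Poisson integral of $\sqrt{|\omega|/2}$ is $\re\sqrt s$, so
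\begin{equation}
e^{-\re\sqrt s}\le|h(s)|\le\min\big(1,e^{L-\re\sqrt s}\big).
\label{eq:h1}
\end{equation}
Finally, $\frac2\pi\int_W^\infty(\sqrt{\omega/2}-L)\,\omega^{-2}d\omega=\tau$, and therefore
\begin{equation}
e^{-\tau x}\le h(x)\le e^{-\tau x+\tau x^3/W^2}\le2e^{-\tau x},\qquad0\le x\le\Lambda+1 .
\label{eq:h2}
\end{equation}

\subsection{Necessary and sufficient conditions}

\begin{prop}[Necessity]
\label{prop:low}
There is an absolute constant $A_1$ with the following property. Let $\mu_1\ge\Lambda^{2/3}$. Let $C$ be real and analytic in $\Cp$, with $\varphi-C$ zero-free there. If $\sup_{\Cp}|C|$ or $\sup_{\Cp}|Q|$ is at most $e^{L-A_1\sqrt\Lambda}$, then $Z(\tau)\le A_1\mu_1$.
\end{prop}

\begin{proof}
Choose $\eta\in(0,1)$ that is not an eigenvalue, and replace $s$ by $s+\eta$ in $G$, $C$, $R$ and $Q$. Then $R$ is meromorphic and zero-free near $\overline{\Cp}$, and its poles are the positive numbers $\nu_k=\mu_k-\eta$. Take $\sigma=1$ if the bound is on $C$, and $\sigma=-1$ if it is on $Q$. Since $R=1-GC$ and $1/R=1+GQ$,
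\begin{equation}
|R^\sigma-1|\le e^{L-A_1\sqrt\Lambda}|G| .
\label{eq:Rs}
\end{equation}
Thus $R\to1$ at infinity, and $R>0$ on $(\nu_1,\infty)$. By \eqref{eq:far} and \eqref{eq:h1}, $\Phi/h=O(|s|^{1/2})$.

For $|\omega|\ge W$, \eqref{eq:far} bounds the right side of \eqref{eq:Rs} by $e^{(A-A_1)\sqrt\Lambda}|\omega|^{1/2}|h(i\omega)|$. The product $|\omega|^{1/2}|h(i\omega)|$ decreases on these rays from the value $\sqrt2L\le2\Lambda$. For large $A_1$, we thus have $|R^\sigma-1|\le1/2$ on the whole of both rays. Hence $\sigma\Phi$ is the principal logarithm of $R^\sigma$ there, and the second case of \eqref{eq:alt} holds with $\ell=|\omega|^{1/2}$.

For $|\omega|<W$, we have $|h|=1$. By \eqref{eq:axis} and \eqref{eq:Rs}, the first case holds with $\ell=L+A\delta(\omega)$. Lemma~\ref{lem:obs} now yields
\[
I(h)\le A\nu_1\big(L+\sqrt\Lambda\log\Lambda+\nu_1/L\big)\le A\mu_1L .
\]
By \eqref{eq:h2}, $I(h)\ge(2\tau)^{-1}\sum_k(e^{\tau\nu_k}-1)$. Therefore $Z(\tau)\le e^\tau(A\mu_1+\sqrt\Lambda)\le A_1\mu_1$.
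\end{proof}

\begin{prop}[Sufficiency]
\label{prop:up}
Let $a_1=1/(1280\pi)$. Suppose that
\[
\max(\mu_1,\Lambda^{2/3})\le m\le\Lambda,\qquad \tau m\le\log\Lambda,\qquad Z(\tau)\le a_1m .
\]
Then there is a kernel $c$ satisfying the hypotheses of Proposition~\ref{prop:stab}, with
\[
|c(t)|\le e^{L+A\sqrt\Lambda}e^{-t/2},\qquad\sup_{\Cp}|Q|\le e^{L+A\sqrt\Lambda}.
\]
\end{prop}

\begin{proof}
Work first with the coefficient $\lambda+1$, whose positive eigenvalues are $\nu_k=\mu_k+1$. If there are none, take $c=0$. Otherwise \eqref{eq:h2} gives
\[
I(h)\le\tau^{-1}\sum_ke^{\tau\nu_k}\le2\pi L\big(Z(\tau)+\sqrt\Lambda\big)\le4\pi a_1Lm .
\]
On $[0,m/10]$ we have $1/h\le\Lambda^{1/10}$. Splitting the integral for $F$ at $m/10$, we obtain
\[
F(1/4)\le2\Lambda^{3/5}\log(1+\Lambda)+20I(h)/m\le L/8 .
\]
For $|s|\ge L^2/4$, we also have $F(s)\le8I(h)/L^2\le\tau m\le\log\Lambda$.

Take $R$ from Lemma~\ref{lem:con} and define
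\[
C=\varphi\,(1-R)=\varphi^\sharp hY .
\]
Let $\re s\ge1/2$. If $|s|\le L^2/4$, then \eqref{eq:up} and \eqref{eq:con} give
\[
|C|+|Q|\le16I(h)\,e^{\sqrt{\Lambda+1}+L/2+3L/8}.
\]
If $|s|\ge L^2/4$, then $|s|\ge2\nu_1$, and \eqref{eq:up}, \eqref{eq:con} and \eqref{eq:h1} give
\[
|C|+|Q|\le4I(h)\Lambda^3\,e^{\sqrt{\Lambda+1}+L}|s|^{-3/2}.
\]
In both cases, $|C|+|Q|\le e^{L+A\sqrt\Lambda}|s|^{-3/2}$.

Now undo the shift. The function $R=1-GC$ is zero-free in $\re s>-1$ and has a pole at each $\mu_k>-1$. Inverting the Laplace transform of $C$ along $\re s=-1/2$ gives a real causal kernel with the stated bound.
\end{proof}

\subsection{Sharp asymptotics}

\begin{theorem}[Least gain]
\label{thm:ct}
Let $\Lambda\ge\Lambda_0$. All implied constants below are absolute.
\begin{itemize}
\item[(i)] If $\|\lambda\|_\infty\le\Lambda$ and $\mu_1\ge\Lambda^{2/3}$, then $Z(t_*)=\mu_1$ has a unique solution $t_*>0$, and
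\begin{equation}
\log\Gamma(\lambda)=\frac{1+O(1/\log\Lambda)}{\pi t_*}.
\label{eq:main}
\end{equation}
\item[(ii)] We have
\begin{equation}
\sup_{\|\lambda\|_\infty\le\Lambda}\log\Gamma(\lambda)=\frac{2\Lambda}{\pi\,(\log\Lambda+\log\log\Lambda+O(1))},
\label{eq:worst}
\end{equation}
and the same formula holds for the single coefficient $\lambda\equiv\Lambda$.
\end{itemize}
The upper bounds are attained by stable finite-dimensional linear controllers satisfying \eqref{eq:iss}. Both formulas remain true if $\Gamma$ is replaced by the infimum of $\sup_{\Cp}|Q|$ over stabilizing controllers of finite gain.
\end{theorem}

\begin{proof}
(i) The function $Z$ is increasing, with $Z(0)\le\sqrt\Lambda<\mu_1$, so $t_*$ exists and is unique. Since $e^{\mu_1t}\le Z(t)\le Z(0)e^{\mu_1t}$,
\[
\tfrac16\log\Lambda\le\log\big(\mu_1/Z(0)\big)\le\mu_1t_*\le\log\Lambda .
\]
Put $\tau_\pm=(1\pm6b/\log\Lambda)\,t_*$ for a constant $b>0$. Convexity of $\log Z$ gives
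\[
Z(\tau_+)\ge e^b\mu_1,\qquad Z(\tau_-)\le e^{-b}\mu_1 .
\]
Fix $b$ with $e^b>\max(A_1,1/a_1)$. Both numbers $1/(\pi\tau_\pm)$ lie in the range \eqref{eq:L} for $L$. Propositions~\ref{prop:lin} and \ref{prop:low} at $\tau_+$, and Propositions~\ref{prop:stab} and \ref{prop:up} at $\tau_-$ with $m=\mu_1$, give
\[
\frac1{\pi\tau_+}-A_1\sqrt\Lambda\le\log\Gamma(\lambda)\le\frac1{\pi\tau_-}+A\sqrt\Lambda .
\]
They give the same bounds for $Q$. As $1/t_*\ge\Lambda^{2/3}/\log\Lambda$, this proves \eqref{eq:main}.

(ii) For $\lambda\equiv\Lambda$, we have $\mu_k=\Lambda-\pi^2k^2$. Thus $Z(t)$ is comparable to $t^{-1/2}e^{\Lambda t}$ for $1/\Lambda\le t\le1$, and
\[
\Lambda t_*=\log\Lambda+\tfrac12\log t_*+O(1)=\tfrac12(\log\Lambda+\log\log\Lambda)+O(1).
\]
This proves the formula for the constant coefficient. By \eqref{eq:eig}, its heat trace dominates that of every $\lambda$ with $\|\lambda\|_\infty\le\Lambda$. Proposition~\ref{prop:up} therefore applies to every such $\lambda$, with $m=\Lambda$ and the value $\tau_-$ of the constant coefficient. This proves \eqref{eq:worst}.

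Finally, take $\alpha<1/2$ in the proof of Proposition~\ref{prop:stab}. Finite combinations of $e^{-jt}$, $j\ge1$, are dense in $L^1(e^{\alpha t}dt)$. Replacing $c$ by a close enough combination keeps $DR$ invertible, so that proof still applies. It changes $\|c\|_{L^1}$ and $Q=DC/(DR)$ as little as we wish.
\end{proof}

\begin{rmk}
Let $\lambda=\Lambda\lambda_1$ for a fixed continuous profile with $\max\lambda_1=\|\lambda_1\|_\infty=1$, such as the profiles $\cos(\nu\arccos x)$ used in \cite{ZQJ}. Apply the min-max principle on an interval where $\lambda_1>1-\varepsilon$. It shows that at least a fixed multiple of $\sqrt\Lambda$ eigenvalues exceed $(1-2\varepsilon)\Lambda$. Hence $\Lambda t_*\sim\frac12\log\Lambda$, and $\log\Gamma(\lambda)\sim(2/\pi)\Lambda/\log\Lambda$. To leading order, every such profile is a worst case.
\end{rmk}

\section{The Least Gain under Sampling}
\label{sec:sd}

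In this section, limits are taken along any sequence of triples $(\lambda,\Lambda,\Delta)$ with $\|\lambda\|_\infty\le\Lambda$ and
\begin{equation}
\Lambda\to\infty,\qquad\Lambda\Delta\to0,\qquad \rho/\log\Lambda\to\infty,\quad\text{where }\rho=\mu_1\sqrt\Delta .
\label{eq:regime}
\end{equation}
Eventually $\Delta\ge\Lambda^{-2}$, so all fixed powers of $\Lambda$ and $1/\Delta$ are $e^{o(\rho)}$. Define
\begin{equation}
\kappa=\frac1\pi\left(\sqrt{\frac2\pi}+\int_0^\pi\Big(\frac1\theta-\frac12\cot\frac\theta2\Big)\frac{d\theta}{\sqrt{2\theta}}\right)\approx0.33 .
\label{eq:kappa}
\end{equation}
Let $\vartheta(r)=\im\sqrt{r+i\pi}$, which decreases to $0$ on $[0,\infty)$. Let $\theta^*\in[-\pi,\pi]$ be congruent to $\theta$ modulo $2\pi$.

\begin{lemma}[Two expressions for $\kappa$]
\label{lem:kappa}
We have
\[
\kappa=-\frac1\pi\int_0^\infty\tanh\frac r2\;\vartheta'(r)\,dr
=\frac1\pi\int_{|\theta|>\pi}\frac{\sqrt{|\theta|/2}-\sqrt{|\theta^*|/2}}{\theta^2}\,d\theta .
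\]
\end{lemma}

\begin{proof}
Let $S$ be the integral in \eqref{eq:kappa}. The function $f(z)=(\coth(z/2)-2/z)/(2\sqrt z)$ is analytic in the half-strip $\re z>0$, $0<\im z<\pi$. It is continuous on the closure, real on the lower edge, and tends to zero at infinity. Hence
\[
\im\int_{i\pi}^{i\pi+\infty}f\,dz=-\im\int_0^{i\pi}f\,dz=-S .
\]
The left side equals $\int_0^\infty\tanh(r/2)\vartheta'(r)\,dr+\sqrt{2/\pi}$, which proves the first identity.

By $\sum_j(\theta+2\pi j)^{-2}=1/(4\sin^2(\theta/2))$, the last expression in the lemma equals
\[
\frac2\pi\left(\sqrt{\frac2\pi}+\int_0^\pi\sqrt{\frac\theta2}\,\Big(\frac1{\theta^2}-\frac1{4\sin^2(\theta/2)}\Big)d\theta\right).
\]
Integration by parts shows that this integral is $S/2-1/\sqrt{2\pi}$.
\end{proof}

\begin{lemma}[The sampled plant]
\label{lem:sd}
Let $|\eta|<1$, with $\eta$ not an eigenvalue, and put $H_\eta=H(\cdot+\eta)$. Under \eqref{eq:regime}, the following hold eventually and uniformly in $\eta$.
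\begin{itemize}
\item[(a)] $|H_\eta(i\omega)|\le5|G_\eta(i\omega)|$ for $|\omega|\le\pi/\Delta$.
\item[(b)] $H_\eta/G_\eta=1+o(1)$ uniformly on $[0,\mu_1+1]$.
\item[(c)] For fixed $0\le r_1<r_2$, the function $H_\eta$ has at least $(\vartheta(r_1)-\vartheta(r_2)-o(1))/(\pi\sqrt\Delta)$ distinct zeros $(r+i\pi)/\Delta$ with $r_1<r<r_2$.
\end{itemize}
\end{lemma}

\begin{proof}
By \eqref{eq:alias}, $H_\eta(s)=\sum_jm_jG_\eta(s_j)$, where $m_j=(1-e^{-(s+\eta)\Delta})/((s_j+\eta)\Delta)$. By \eqref{eq:far} and $\Lambda\Delta\to0$,
\begin{equation}
\sqrt\Delta\,\log G_\eta(z/\Delta)=-\sqrt z+o(1)(1+\log|z|)
\label{eq:scaled}
\end{equation}
uniformly for $\re z\ge0$ and $|z|\ge1$.

(a) Here $|m_0|\le2$, and $|m_j|\le1$ for $j\ne0$. By monotonicity, each of the terms $j=\pm1$ is at most $|G_\eta(i\omega)|$. By \eqref{eq:scaled}, the terms with $|j|\ge2$ sum to $o(|G_\eta(i\pi/\Delta)|)$.

(b) Here $m_0\to1$, and the terms with $j\ne0$ sum to $O(e^{-1/\sqrt\Delta})$. By \eqref{eq:up}, $1/|G_\eta|\le e^{A\sqrt\Lambda}=e^{o(1/\sqrt\Delta)}$.

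(c) At $s=(r+i\pi)/\Delta$, the terms $j$ and $-1-j$ are complex conjugates. By \eqref{eq:scaled}, the terms with $j\ge1$ are negligible against the term $j=0$, uniformly for $r\in[r_1,r_2]$. Thus
\[
H_\eta(s)=2\re\big[m_0G_\eta(s)(1+o(1))\big].
\]
A continuous argument of $m_0G_\eta(s)$ is $-(\vartheta(r)+o(1))/\sqrt\Delta$. When it equals $k\pi$, the real number $H_\eta(s)$ has the sign $(-1)^k$. The intermediate value theorem gives the zeros.
\end{proof}

\begin{theorem}[Least gain of a sampled controller]
\label{thm:sd}
Under \eqref{eq:regime},
\begin{equation}
\log\log\Gamma_\Delta(\lambda)=(\kappa+o(1))\,\mu_1\sqrt\Delta .
\label{eq:sdmain}
\end{equation}
The upper bound is attained by linear controllers with exponentially decaying coefficients that satisfy \eqref{eq:iss}.
\end{theorem}

\begin{proof}
We apply Section~\ref{sec:log} in the variable
\[
w=w(s)=\frac2\Delta\tanh\frac{s\Delta}2=\frac2\Delta\,\frac{1-q}{1+q},
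\]
which identifies the disc $|q|<1$ with $\Cp$. The point $q=0$ becomes $w=2/\Delta$. The poles of $H_\eta$ in $\Cp$ become the points $\nu_k=w(x_k)$, where $x_k=\mu_k-\eta>0$. Note that $\nu_1\sim\mu_1=o(1/\Delta)$.

\emph{Lower bound.} Take a stabilizing controller of gain $M<\infty$, and choose $\eta\in(0,1)$ that is not an eigenvalue. By Proposition~\ref{prop:lin}, $R(\cdot+\eta)$ is a zero-free meromorphic function of $w$ near $\overline{\Cp}\cup\{\infty\}$, with poles exactly at the $\nu_k$. It equals $1$ at $w=2/\Delta$, so it is positive on $(\nu_1,\infty)$.

Fix a large $r_0$. The zeros in Lemma~\ref{lem:sd}(c) with $0<r_j<r_0$ correspond to real points $w_j=(2/\Delta)\coth(r_j/2)>2/\Delta$. At these points the return difference is $1$ and $\Phi$ is real, so $\Phi(w_j)=0$. Hence the finite Blaschke product
\[
h(w)=\prod_j\frac{w_j-w}{w_j+w}
\]
satisfies the hypotheses of Lemma~\ref{lem:obs}. Let $\varepsilon>0$. Take $r_0$ large, and apply Lemma~\ref{lem:sd}(c) on each interval of a fine partition of $[0,r_0]$. With Lemma~\ref{lem:kappa}, this eventually gives
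\[
-\log h(x)\ge2x\sum_j\frac1{w_j}=x\Delta\sum_j\tanh\frac{r_j}2\ge(\kappa-\varepsilon)\,x\sqrt\Delta,\qquad0\le x\le\nu_1 .
\]
Integrating $1/h$ over $[\nu_1-1,\nu_1]$ shows that $I(h)\ge e^{(\kappa-2\varepsilon)\rho}$.

If $iv=w(i\omega)$ with $|\omega|<\pi/\Delta$, then $|\omega|\ge\frac\pi4\min(|v|,2/\Delta)$. By Lemma~\ref{lem:sd}(a) and \eqref{eq:axis}, the first case of \eqref{eq:alt} holds with $\sigma=1$ and $\ell(v)=\log(1+5M)+A\delta(v)$. Lemma~\ref{lem:obs} yields
\[
e^{(\kappa-2\varepsilon)\rho}\le A\Lambda\big(\log(1+5M)+\sqrt\Lambda\log\Lambda\big).
\]
Since $\varepsilon$ is arbitrary, this proves the lower bound.

\emph{Upper bound.} Choose $\eta\in(-1,-3/4)$ that is not an eigenvalue, and write $\omega^*=(\omega\Delta)^*/\Delta$. Let $V$ be the outer function of $q$, positive on the real axis, whose modulus at $s=i\omega$ is $5|G_\eta(i\omega^*)|$. It is bounded, and $|1/V|\le e^{A/\sqrt\Delta}$ by \eqref{eq:up}. Put
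\[
h=H_\eta\,B(w)/V .
\]
This function is bounded and analytic in the disc, and $|h|\le1$ by Lemma~\ref{lem:sd}(a).

For real $s=x\in(0,x_1]$, the $k$th factor of $B(w(x))$ is
\[
\frac{\sinh((x-x_k)\Delta/2)}{\sinh((x+x_k)\Delta/2)}=\frac{x-x_k}{x+x_k}\,e^{O(\mu_1^2\Delta^2)} .
\]
There are at most $\sqrt\Lambda$ factors, and $\sqrt\Lambda\,\mu_1^2\Delta^2=o(\rho)$. By Lemma~\ref{lem:sd}(b), we get $H_\eta(x)B(w(x))=e^{o(\rho)}/\varphi_\eta^\sharp(x)>0$, where $\varphi^\sharp_\eta$ belongs to the coefficient $\lambda-\eta$. The Poisson formulas for $V$ and $\varphi_\eta^\sharp$ therefore give, at $s=x$,
\[
-\log h=\frac x\pi\int_{|\omega|>\pi/\Delta}\frac{\log|G_\eta(i\omega^*)|-\log|G_\eta(i\omega)|}{\omega^2+x^2}\,d\omega+o(\rho).
\]
By Lemma~\ref{lem:plant}, the numerator is nonnegative and at most
\[
\sqrt{|\omega|/2}-\sqrt{|\omega^*|/2}+A\delta(\omega^*).
\]
Drop $x^2$ from the denominator and substitute $\omega=\theta/\Delta$. Lemma~\ref{lem:kappa} gives
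\[
-\log h\le\kappa x\sqrt\Delta+Ax\Delta\sqrt\Lambda+o(\rho)\le(\kappa+o(1))\rho .
\]
Thus $h$ is a weight in the variable $w$, and $F(1/4)\le8I(h)\le e^{(\kappa+o(1))\rho}$.

Take $R$ and $Y$ from Lemma~\ref{lem:con}, and define $C$ by $C(s+\eta)=Y(w(s))/V(s)$. Then $1-H_\eta\,C(\cdot+\eta)=R$. Since $\re\tanh z\ge\tanh\re z$ for $\re z>0$, the condition $\re s\ge3/5$ implies $\re w\ge1/2$. As $3/5+\eta<-1/10$, \eqref{eq:con} shows that
\[
|C(s)|\le\exp\big(e^{(\kappa+o(1))\rho}\big)\qquad\text{for }\re s\ge-1/10 .
\]
The function $C$ is a power series in $q$ with real coefficients. By Cauchy's estimate, $|c_j|$ is at most the last bound times $e^{-j\Delta/10}$. So the gain $\sum_j|c_j|$ obeys a bound of the same form, and Proposition~\ref{prop:stab} applies.
\end{proof}

\begin{rmk}
Let $\lambda\equiv\Lambda$ and $\Delta=o(1/\Lambda)$. By Theorem~\ref{thm:sd}, a stabilizing sampled controller can have gain $\exp(\Lambda^{O(1)})$ only if $\Delta=O(\Lambda^{-2}\log^2\Lambda)$. This period is far shorter than the time constant $1/\Lambda$ of the instability. For $\Delta=\Lambda^{-3/2}$, the least gain is $\exp\exp((\kappa+o(1))\Lambda^{1/4})$, whatever the size of the network.
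\end{rmk}

\section{Instability of the Backstepping Output Feedback Operator}
\label{sec:bs}

Let $\lambda\equiv\Lambda$. The backstepping kernel \cite{SK04} is $k(x,\xi)=-\Lambda\xi\,I_1(z)/z$, where $z=\sqrt{\Lambda(x^2-\xi^2)}$ and $I_1$ is the modified Bessel function. The kernel of the inverse transformation has $J_1$ in place of $I_1$. Put $\mathcal Kv=\int_0^1k(1,\xi)v(\xi)\,d\xi$ and $g_1(x)=-k(1,1-x)$. The operator $\T_{\rm bs}:p\mapsto U$ that is learned in \cite{ZQJ} is defined by the observer of \cite{SK05}, here with zero initial state:
\[
v_t=v_{xx}+\Lambda v+g_1(x)\big(p-v_x(0,t)\big),\qquad v(0,t)=0,\qquad v(1,t)=U=\mathcal Kv .
\]

\begin{theorem}[Unstable poles of controllers with moderate noise gain]
\label{thm:bs}
Fix $b>0$, and let $\lambda\equiv\Lambda$ with $\Lambda$ sufficiently large in terms of $b$. Let $C$ be real and meromorphic in $\Cp$. Suppose that $G/R$ is analytic and $|Q|\le e^{b\sqrt\Lambda}$ in $\Cp$. Then $C$ has a pole with
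\[
\re s>\Lambda-b\sqrt\Lambda\log\Lambda .
\]
The transfer function of $\T_{\rm bs}$ satisfies these hypotheses with an absolute constant $b$. Consequently,
\begin{equation}
\limsup_{T\to\infty}\frac1T\log\Lip_T(\T_{\rm bs})\ge\Lambda-A\sqrt\Lambda\log\Lambda .
\label{eq:bs}
\end{equation}
\end{theorem}

\begin{proof}
Put $\Lambda'=b\sqrt\Lambda\log\Lambda$, and suppose that $C$ has no pole in $\re s>\Lambda-\Lambda'$. Shifting $s$ by $\Lambda-\Lambda'$ gives the plant with constant coefficient $\Lambda'$ and a controller analytic in $\Cp$. The function $\varphi-C=R/G$ has no zeros. Proposition~\ref{prop:low} for $Q$, used as in the proof of Theorem~\ref{thm:ct}, gives
\[
b\sqrt\Lambda\ge\Big(\frac2\pi+o(1)\Big)\frac{\Lambda'}{\log\Lambda'}=\Big(\frac4\pi+o(1)\Big)b\sqrt\Lambda .
\]
This is false for large $\Lambda$.

We now check the hypotheses for $\T_{\rm bs}$. The direct and inverse kernels are bounded by $\Lambda e^{\sqrt\Lambda}$, so the state feedback semigroup has norm at most $e^{A\sqrt\Lambda-\pi^2t}$. The observer error has the generator $\mathcal Lf=f''+\Lambda f-g_1f'(0)$, with Dirichlet conditions. Up to the reflection $x\mapsto1-x$, this is the adjoint of the state feedback generator. Hence $\|(s-\mathcal L)^{-1}\|\le e^{A\sqrt\Lambda}$ in $\Cp$.

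The backstepping transformation maps $y(x,s)$ to $\sinh(x\sqrt s)/\sqrt s$. Evaluating at $x=1$ gives
\begin{equation}
\varphi(s)-\mathcal Ky(\cdot,s)=\varphi_0(s).
\label{eq:Ky}
\end{equation}
Add a noise $\zeta$ to the measurement. Then $\widehat v-\widehat u=(s-\mathcal L)^{-1}g_1\widehat\zeta$ and $\widehat u=\widehat Uy/\varphi$. From $U=\mathcal Kv$ and \eqref{eq:Ky}, we obtain
\[
Q=\frac\varphi{\varphi_0}\,\mathcal K(s-\mathcal L)^{-1}g_1 .
\]
By \eqref{eq:up}, $|Q|\le e^{A\sqrt\Lambda}$, and $GQ$ is analytic in $\Cp$. For $\mu_k>0$, we have $(\mu_k-\mathcal L)y(\cdot,\mu_k)=g_1$, so \eqref{eq:Ky} gives $(GQ)(\mu_k)=-1$. Therefore $G/R=G(1+GQ)$ is analytic in $\Cp$, and $C=Q/(1+GQ)$ is meromorphic.

Finally, $\Lip_T(\T_{\rm bs})$ is the total variation of its kernel on $[0,T]$. If this is $O(e^{\beta T})$ with $\beta\ge0$, then $C$ is analytic in $\re s>\beta$. This proves \eqref{eq:bs}.
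\end{proof}

\begin{rmk}
An LSTM with a continuous readout has bounded output. By \eqref{eq:bs}, for large $\Lambda$ no such network approximates $\T_{\rm bs}$ with finite error uniformly over a ball $\|p\|_\infty\le B_p$ and all $t\ge0$. This does not exclude small errors along particular closed-loop trajectories, such as those simulated in \cite{ZQJ}. The controllers of Theorems~\ref{thm:ct} and \ref{thm:sd} do have fading memory, and \eqref{eq:iss} bounds the effect of an approximation error $d$ for all time.
\end{rmk}

\section{Conclusion}
\label{sec:conc}

Every plant \eqref{eq:plant} can be exponentially stabilized by an output feedback operator with fading memory. Among controllers with a time-invariant linearization, the least worst-case gain is $\exp((2/\pi+o(1))\Lambda/\log\Lambda)$. Sampling in the range \eqref{eq:regime} makes it doubly exponential. For large constant coefficients, backstepping achieves a much smaller noise gain, and for that reason its output feedback operator must be unstable.

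The results are asymptotic and give no numerical prediction at the amplitude $\Lambda=50$ used in \cite{ZQJ}. Sampling periods outside \eqref{eq:regime}, and the number of states needed to approach the least gain, are not determined here.

\begin{thebibliography}{99}
\bibitem{SK04} A. Smyshlyaev and M. Krstic, ``Closed-form boundary state feedbacks for a class of 1-D partial integro-differential equations,'' \emph{IEEE Trans. Autom. Control}, vol.~49, 2004.
\bibitem{SK05} A. Smyshlyaev and M. Krstic, ``Backstepping observers for a class of parabolic PDEs,'' \emph{Syst. Control Lett.}, vol.~54, 2005.
\bibitem{BSK} L. Bhan, Y. Shi, and M. Krstic, ``Neural operators for bypassing gain and control computations in PDE backstepping,'' \emph{IEEE Trans. Autom. Control}, vol.~69, 2024.
\bibitem{KBS} M. Krstic, L. Bhan, and Y. Shi, ``Neural operators of backstepping controller and observer gain functions for reaction--diffusion PDEs,'' \emph{Automatica}, vol.~164, 2024.
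\bibitem{ZQJ} J. Zhang, J. Qi, and L. Jiang, ``DeepONet-LSTM neural operator for output feedback control of reaction diffusion PDEs,'' arXiv:2608.24699, 2026.
\bibitem{BC} S. Boyd and L. O. Chua, ``Fading memory and the problem of approximating nonlinear operators with Volterra series,'' \emph{IEEE Trans. Circuits Syst.}, vol.~32, 1985.
\bibitem{GO} L. Grigoryeva and J.-P. Ortega, ``Echo state networks are universal,'' \emph{Neural Netw.}, vol.~108, 2018.
\bibitem{MH} J. Miller and M. Hardt, ``Stable recurrent models,'' in \emph{Proc. ICLR}, 2019.
\bibitem{KF} R. Katz and E. Fridman, ``Constructive method for finite-dimensional observer-based control of 1-D parabolic PDEs,'' \emph{Automatica}, vol.~122, 2020.
\bibitem{LP} H. Lhachemi and C. Prieur, ``Finite-dimensional observer-based boundary stabilization of reaction--diffusion equations with either a Dirichlet or Neumann boundary measurement,'' \emph{Automatica}, vol.~135, 2022.
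\bibitem{NP} V. Natarajan and L. Paunonen, ``Reduced-order control of parabolic systems with unbounded input and output operators,'' arXiv:2612.43405.
\bibitem{BFPA} P. H. F. Biazetto, M. Fiacchini, C. Prieur, and G. A. de Andrade, ``Stability-certified imitation learning for boundary control of reaction--diffusion PDEs,'' arXiv:2611.36755, 2026.
\bibitem{YBL} D. C. Youla, J. J. Bongiorno, and C. N. Lu, ``Single-loop feedback-stabilization of linear multivariable dynamical plants,'' \emph{Automatica}, vol.~10, 1974.
\bibitem{SS} M. C. Smith and K. P. Sondergeld, ``On the order of stable compensators,'' \emph{Automatica}, vol.~22, 1986.
\bibitem{Treil} S. Treil, ``The stable rank of the algebra $H^\infty$ equals 1,'' \emph{J. Funct. Anal.}, vol.~109, 1992.
\bibitem{Quadrat} A. Quadrat, ``On a general structure of the stabilizing controllers based on stable range,'' \emph{SIAM J. Control Optim.}, vol.~42, 2004.
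\bibitem{GP} C. Ganesh and J. B. Pearson, ``Design of optimal control systems with stable feedback,'' in \emph{Proc. Amer. Control Conf.}, 1986.
\bibitem{WYO} M. Wakaiki, Y. Yamamoto, and H. \"Ozbay, ``Stable controllers for robust stabilization of systems with infinitely many unstable poles,'' \emph{Syst. Control Lett.}, vol.~62, 2013.
\bibitem{GunOz} A. N. G\"unde\c{s} and H. \"Ozbay, ``Strong stabilization of high order plants,'' \emph{Automatica}, vol.~140, 2022.
\bibitem{AHS} K. J. \AA str\"om, P. Hagander, and J. Sternby, ``Zeros of sampled systems,'' \emph{Automatica}, vol.~20, 1984.
\bibitem{FL} J. S. Freudenberg and D. P. Looze, ``Right half plane poles and zeros and design tradeoffs in feedback systems,'' \emph{IEEE Trans. Autom. Control}, vol.~30, 1985.
\bibitem{PT} J. P\"oschel and E. Trubowitz, \emph{Inverse Spectral Theory}. Academic Press, 1987.
\bibitem{CZ} R. F. Curtain and H. Zwart, \emph{An Introduction to Infinite-Dimensional Linear Systems Theory}. Springer, 1995.
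\bibitem{Sarason} D. Sarason, \emph{Sub-Hardy Hilbert Spaces in the Unit Disk}. Wiley, 1994.
\end{thebibliography}

\end{document}
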